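\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\renewcommand{\vec}{\mathbf}
\newcommand{\I}{\mathrm{i}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tp}{\tilde p}
\newcommand{\ts}{\tilde s}
\newcommand{\dg}{\mathrm{diag}}

\title{Mode conversion and finite termination of Schwarz methods with
  local transmission conditions for time-harmonic elastic waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Schwarz method for the time-harmonic Navier equations converges in
finitely many steps if it uses transparent transmission conditions,
which are non-local. We ask whether differential operators can do the
same, without any relaxation or averaging. For two isotropic half
planes in welded contact, we prove that termination at all but finitely
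many Fourier frequencies is possible if and only if the interface
converts pressure waves into shear waves, provided the conditions may
change with the iteration. With fixed conditions it is possible if and
only if the two materials have the same wave speeds and different
densities. Normal incidence is always an exceptional frequency. We then
show that if the Lam\'e parameters jump, local conditions of order
$\mathcal{O}(\log^2\varepsilon)$ give the convergence factor
$\varepsilon$ without overlap, uniformly on any closed set of Fourier
frequencies that carries no interface wave. Under the same jump
assumption, explicit first order conditions make the iteration operator
compact for a smooth inclusion, so that GMRES converges superlinearly.
All results are for two subdomains at the continuous level.
\end{abstract}

\begin{keywords}
Optimal Schwarz methods, local transmission conditions, Navier
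equations, mode conversion, discontinuous coefficients.
\end{keywords}

\begin{AMS}
65N55, 65F10, 74J20
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Local transmission conditions for elastic waves}{Local transmission conditions for elastic waves}

\section{Introduction}

The speed of a Schwarz method for a time-harmonic problem depends mainly
on its transmission conditions. Impedance conditions go back to
Despr\'es \cite{Despres}. If the Dirichlet to Neumann operator of the
neighboring subdomain is used instead, the iteration ends after finitely
many steps, see Nataf, Rogier and de Sturler \cite{NRS}. The symbol of
this operator contains square roots, so the operator is non-local, and
optimized Schwarz methods replace it by local approximations
\cite{Gander,GZ,BAG}. Without overlap their convergence factor typically
tends to one at high Fourier frequencies, which has motivated a return
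to non-local operators \cite{CGJ,CJL}. A jump in the coefficients along
the interface can help: Gander and Dubois \cite{GD} for diffusion, and
Dolean, Gander and Veneros \cite{DGV} for Maxwell's equations, obtained
with local conditions mesh independent convergence factors, whose size is
set by the contrast. Finite termination with local conditions is known
for methods of a different type, which average the contributions of two
mirror symmetric subdomains, see Dolean, Nataf and Rapin \cite{DNR}.

For elastic waves, Brunet, Dolean and Gander \cite{BDG0,BDG} proved that
the classical Schwarz method with small overlap diverges on a band of
frequencies. In \cite{BDG} they also derived the optimal, non-local
conditions, analyzed their zeroth order Taylor approximation in a
homogeneous medium, and tested it on a circular inclusion made of a
second material. Local conditions of higher order were proposed by
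Mattesi, Darbas and Geuzaine \cite{MDG}. For elastic transmission
problems with a smooth interface, Dom\'{\i}nguez and Turc \cite{DT}
obtained a Schwarz formulation that is a compact perturbation of the
identity, using non-local square root multipliers.

The two situations of \cite{BDG}, with one material and with two, raise
a question that we have not found in the literature: \emph{does a
Schwarz method that terminates have to be non-local?} For the Helmholtz
equation the answer is yes, for a simple reason. A differential operator
cannot tell a square root from its negative, so if it annihilates the
outgoing wave it also annihilates the incoming one, and it is zero. An
elastic medium however carries pressure (P) and shear (S) waves, and a
differential operator can annihilate both S waves and keep the P waves.
In a homogeneous medium this makes the subdomain problem ill posed. We
show that at an interface which converts P into S waves it does not, and
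that further local steps can turn the whole error into a wave of one
type, which is then removed.

Section \ref{sec:setting} describes the algorithm on two half planes. In
Section \ref{sec:termination} we determine all pairs of materials for
which local conditions can give termination at all but finitely many
Fourier frequencies, first when the conditions may depend on the
iteration and then when they may not. We also extend the first result to
three dimensions. These methods always have a singular subdomain problem
at normal incidence. In Section \ref{sec:wellposed} we therefore require
well-posedness, and show that any jump in the Lam\'e parameters allows
arbitrarily small convergence factors, uniformly up to infinite Fourier
frequency, away from interface waves. Section \ref{sec:curved} treats
smooth inclusions with such a jump, for which first order differential
conditions already lead to a compact perturbation of the identity.

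\section{The Schwarz algorithm with local transmission conditions}
\label{sec:setting}

Let $\Omega_1:=(-\infty,0)\times\R$ and $\Omega_2:=(0,\infty)\times\R$.
We consider, in non-dimensional form,
\begin{equation}\label{Navier}
  -\left(\Delta_j^e+\omega^2\rho_j\right)\vec u=\vec f
  \ \mbox{ in $\Omega_j$},\qquad
  \Delta_j^e\vec u:=\mu_j\Delta\vec u
  +(\lambda_j+\mu_j)\nabla(\nabla\cdot\vec u),
\end{equation}
with constants $\omega,\rho_j,\mu_j>0$ and $\lambda_j\ge0$. The wave
speeds are $C_{p,j}=\sqrt{(\lambda_j+2\mu_j)/\rho_j}$ and
$C_{s,j}=\sqrt{\mu_j/\rho_j}<C_{p,j}$. For $\vec u=(u,v)$, the traction
on $x=0$ is
$\vec t=(\lambda_j\nabla\cdot\vec u+2\mu_ju_x,\ \mu_j(v_x+u_y))$, and
welded contact means that the Cauchy data $\vec w:=(\vec u,\vec t)$ are
continuous there. Starting from a radiating solution $\vec u_2^0$ of
\eqref{Navier} in $\Omega_2$, the alternating Schwarz algorithm computes
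for $n=1,2,\ldots$ radiating solutions $\vec u_j^n$ of \eqref{Navier} in
$\Omega_j$ with
\begin{equation}\label{Schwarz}
  B_1^n\vec w_1^n=B_1^n\vec w_2^{n-1},\qquad
  B_2^n\vec w_2^n=B_2^n\vec w_1^{n}\qquad\mbox{at $x=0$}.
\end{equation}
The parallel algorithm consists of two interlaced copies of
\eqref{Schwarz}. We call $B_j^n$ \emph{local} if it is a $2\times4$
matrix of differential operators in $y$ with constant coefficients. The
Dirichlet and Taylor conditions of \cite{BDG} are local.

We take a Fourier transform in $y$, so that $\partial_y$ becomes $\I k$,
keep the same letters, and work with the errors. Let
$$
  p_j:=\sqrt{k^2-\omega^2/C_{p,j}^2},\qquad
  s_j:=\sqrt{k^2-\omega^2/C_{s,j}^2},\qquad
  M:=\begin{bmatrix}0&-\I k\\ \I k&0\end{bmatrix},
$$
where $\sqrt t=\I\sqrt{|t|}$ for $t<0$. The solutions of the homogeneous
equation in material $j$ are given by potentials with
$\phi_j''=p_j^2\phi_j$ and $\psi_j''=s_j^2\psi_j$, the prime denoting
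$\partial_x$, and
\begin{equation}\label{pot}
  \vec u=(\phi_j'+\I k\psi_j,\ \I k\phi_j-\psi_j'),\qquad
  \vec t=2\mu_jM\vec u+\rho_j\omega^2(-\phi_j,\psi_j).
\end{equation}
The second formula gives $\phi_j,\psi_j$ in terms of $\vec w$, and the
first then gives $\phi_j',\psi_j'$, with coefficients that are
polynomials in $k$. Each material thus provides coordinates
$(\phi_j,\phi_j',\psi_j,\psi_j')$ on the space of Cauchy data, and
\emph{each coordinate is a local operator}, which can be applied to the
data from either side. The radiation condition says that the errors
$\vec w_j^n$ lie in
$$
  V_1:=\{\phi_1'=p_1\phi_1,\ \psi_1'=s_1\psi_1\},\qquad
  V_2:=\{\phi_2'=-p_2\phi_2,\ \psi_2'=-s_2\psi_2\}.
$$
We call $B_j^n$ \emph{admissible} if it is injective on $V_j$ for all
but finitely many $k\in\R$. The two solves in \eqref{Schwarz} are then
the projections $T_1^n:V_2\to V_1$ along $\ker B_1^n$ and
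$T_2^n:V_1\to V_2$ along $\ker B_2^n$. The algorithm \emph{terminates}
after $n$ iterations if $T_2^nT_1^n\cdots T_2^1T_1^1=0$ for all but
finitely many $k\in\R$.

These notions are algebraic. We introduce the fields
$$
  \F:=\C(k),\qquad \LL:=\F(p_1,s_1),\qquad \E:=\LL(p_2,s_2),
$$
where roots that belong to equal speeds are identified. The polynomials
$k^2-\omega^2/C^2$ for distinct $C>0$ have simple and disjoint zeros, so
no product of them is a square in $\F$. Hence the products of distinct
roots, including $1$, form a basis of $\E$ over $\F$, and changing the
sign of any one root is an automorphism. A nonzero element of $\E$
vanishes at only finitely many real $k$, since the product of its
conjugates is a nonzero rational function. We may therefore regard $V_1$
and $V_2$ as planes in $\E^4$ and check admissibility and termination
over $\E$. Local conditions are the matrices with entries in $\F$,
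because denominators can be cleared.

From now on we use the coordinates of the second material and drop their
index, writing $\phi,\phi',\psi,\psi',p,s$. Thus $B=(\phi,\psi)$, for
example, is the condition that matches $\phi_2$ and $\psi_2$. With
$\theta:=\rho_1/\rho_2$ and $q:=2(\mu_1-\mu_2)/(\rho_2\omega^2)$ we set
$$
  a:=\theta-qk^2,\quad b:=qk,\quad c:=k(a-1),\quad d:=1+qk^2,\quad
  N:=a^2-b^2p_1s_1,
$$
and note that $ad-bc=\theta$. Up to scaling, these are the quantities in
the classical formulas for reflection at a welded interface
\cite[Chapter 5]{AR}.

\begin{lemma}[Interface relations]\label{lem:rel}
The planes $V_1$ and $V_2$ are given by
\begin{equation}\label{rel}
\begin{array}{lll}
  V_1:&\phi'=\tp\phi+\kappa\psi,&\psi'=-\kappa\phi+\ts\psi,\\
  V_2:&\phi'=-p\phi,&\psi'=-s\psi,
\end{array}
\end{equation}
where
$$
  \tp:=\frac{\theta p_1}{N},\qquad \ts:=\frac{\theta s_1}{N},\qquad
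  \kappa:=\I\,\frac{bd\,p_1s_1-ac}{N}.
$$
We have $\tp\ts+\kappa^2=(d^2p_1s_1-c^2)/N$ and
$\F(\kappa,\tp,\ts)=\LL$. Moreover
\begin{equation}\label{conv}
  \kappa\ne0\quad\Longleftrightarrow\quad c\neq0
  \quad\Longleftrightarrow\quad(\mu_1,\rho_1)\ne(\mu_2,\rho_2).
\end{equation}
\end{lemma}
\begin{proof}
Comparing \eqref{pot} for the two materials gives
$\phi=\theta\phi_1+\I qkv$ and $\psi=\theta\psi_1+\I qku$, and then
\begin{equation}\label{transfer}
  \phi=a\phi_1-\I b\psi_1',\quad \psi=a\psi_1+\I b\phi_1',\quad
  \phi'=d\phi_1'-\I c\psi_1,\quad \psi'=d\psi_1'+\I c\phi_1 .
\end{equation}
On $V_1$ the matrix that maps $(\phi,\psi)$ to $(\phi',\psi')$ is
therefore
$$
  \begin{bmatrix}dp_1&-\I c\\ \I c&ds_1\end{bmatrix}
  \begin{bmatrix}a&-\I bs_1\\ \I bp_1&a\end{bmatrix}^{-1}
  =\begin{bmatrix}\tp&\kappa\\-\kappa&\ts\end{bmatrix},
$$
where $N\neq0$ because $N(0)=\theta^2$. Taking determinants gives
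$\tp\ts+\kappa^2$. The identity $N(d-\I b\kappa)=a\theta$ shows that
$N\in\F(\kappa)$, so $p_1,s_1\in\F(\kappa,\tp,\ts)$. Finally, $a$ and $d$
are nonzero and $p_1s_1\notin\F$, so $\kappa=0$ means $b=c=0$, and $c=0$
alone is equivalent to $q=0$, $\theta=1$.
\end{proof}

The transmission problem has the determinant
$$
  \Delta:=(p+\tp)(s+\ts)+\kappa^2 .
$$
By \eqref{rel}, a P wave of unit amplitude arriving from $\Omega_2$
produces a reflected S wave of amplitude $2p\kappa/\Delta$. We thus say
that the interface \emph{converts} if \eqref{conv} holds. Two facts will
be used repeatedly. First, at $k=0$ we have $\kappa=0$, and
$p,s,\tp,\ts$ lie on the positive imaginary axis, so $\Delta$, $s+\ts$,
$1+\ts$, $1-s$ and $1+\kappa$ are nonzero in $\E$. Second, \eqref{rel}
and $\Delta$ are invariant under the exchange
\begin{equation}\label{sym}
  (\phi,\phi',p,\tp,\kappa)\ \longleftrightarrow\ (\psi,\psi',s,\ts,-\kappa).
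\end{equation}

Very few local conditions remove a component of the error.

\begin{lemma}[Local conditions that annihilate a wave]\label{lem:sing}
Let $B\in\F^{2\times4}$ have rank two. If $B$ is not injective on $V_j$,
then $\ker B$ is one of the planes $\{\phi_j=\phi_j'=0\}$ and
$\{\psi_j=\psi_j'=0\}$.
\end{lemma}
\begin{proof}
Let $\vec b_1,\ldots,\vec b_4$ be the columns of $B$ in the coordinates
$(\phi_j,\phi_j',\psi_j,\psi_j')$. The assumption reads
$\det(\vec b_1\pm p_j\vec b_2,\ \vec b_3\pm s_j\vec b_4)=0$. Since
$1,p_j,s_j,p_js_j$ are linearly independent over $\F$, we get
$\det(\vec b_l,\vec b_m)=0$ for $l\in\{1,2\}$ and $m\in\{3,4\}$. If both
pairs contained a nonzero column, all columns would be parallel. Hence
one of the pairs vanishes.
\end{proof}

\section{Local conditions that give finite termination}
\label{sec:termination}

\subsection{Conditions that change with the iteration}

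Our main result is the following.

\begin{theorem}[Termination and mode conversion]\label{th:main}
There exist admissible local conditions $B_j^n$ for which the algorithm
\eqref{Schwarz} terminates if and only if
$(\mu_1,\rho_1)\ne(\mu_2,\rho_2)$. In this case $94$ iterations suffice.
Every terminating algorithm with local conditions contains a subdomain
problem that is not uniquely solvable at $k=0$.
\end{theorem}

We have not tried to minimize the number $94$. The idea is that a first
solve with the condition $(\phi,\phi')$ confines the error to a line in
$V_2$. We then move this line, by invertible steps, to a pure P or S
wave. The difficulty is that the line is irrational and the conditions
are rational. The next lemma shows that commutators of local iterations
supply the missing square roots. We use $(\phi,\psi)$ as coordinates on
$V_2$.

\begin{lemma}[Shears produced by local iterations]\label{lem:shear}
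Suppose that the interface converts, and let $\alpha\in\LL(s)$ and
$\beta\in\LL(p)$. Each of the maps
$$
  (\phi,\psi)\mapsto(\phi,\ \psi+\Delta\alpha\phi),\qquad
  (\phi,\psi)\mapsto(\phi+\Delta\beta\psi,\ \psi)
$$
of $V_2$ is a product of at most $46$ iterations \eqref{Schwarz} with
admissible local conditions.
\end{lemma}
\begin{proof}
By \eqref{sym} it suffices to treat the first map. Let $z:=\psi/\phi$
and $z_0:=-(p+\tp)/\kappa$. For $\ell\in\F$ and $m\in\{0,1\}$ we
consider the following iterations:
$$
\begin{array}{llll}
  G_\ell:&B_1=(\phi',\psi),&B_2=(\phi',\ \psi+\ell\phi),&
     z\mapsto z-\ell\,\dfrac{\kappa}{\tp}\,(z-z_0),\\[2ex]
  H_m:&B_1=(\phi,\psi),&B_2=(\phi,\ \psi'+m\psi),&
     z\mapsto\dfrac{(m+\ts)z-\kappa}{m-s},\\[2ex]
  U:&B_1=(\phi,\psi),&B_2=(\phi,\ \psi+\phi'),&
     z\mapsto z+\kappa(z-z_0).
\end{array}
$$
By \eqref{rel}, they are admissible, leave $\phi$ unchanged, and act on
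$z$ as stated. For $G_\ell$, for instance, the solve in $\Omega_1$ keeps
$\psi$ and replaces $\phi$ by $\phi^*=-(p\phi+\kappa\psi)/\tp$, and the
solve in $\Omega_2$ restores $\phi$ and replaces $\psi$ by
$\psi+\ell(\phi^*-\phi)$. The slopes of these affine maps are
\begin{equation}\label{slopes}
  1-\ell\,\frac{\kappa}{\tp},\qquad
  \frac{m+\ts}{m-s}=1+\frac{s+\ts}{m-s},\qquad 1+\kappa .
\end{equation}
They are nonzero, the first one because $p_1\notin\F+\F p_1s_1$. So in
each case both projections are invertible, which means that $B_1$ and
$B_2$ are injective on both planes. Exchanging $B_1$ and $B_2$ therefore
gives another admissible iteration, and this is the inverse map.

Now $G_\ell$ fixes $z_0$, and $H_0(z_0)-z_0=\Delta/(s\kappa)$. In the
variable $z-z_0$, conjugation by $G_\ell$ multiplies the constant term
of $H_0$ by the slope of $G_\ell$. Hence
\begin{equation}\label{comm}
  G_\ell H_0G_\ell^{-1}H_0^{-1}:\quad
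  z\mapsto z-\ell\,\frac{\Delta}{s\tp}.
\end{equation}
Let $n(\xi)$ be the least number of iterations that produce the map
which keeps $\phi$ and adds $\xi\Delta/(s\tp)$ to $z$. If $\nu$ is the
slope of one of $G_1,H_0,H_1,U$, then \eqref{comm}, composition and
conjugation give
\begin{equation}\label{cost}
  n(\ell)\le4\ \ (\ell\in\F),\qquad n(\xi+\xi')\le n(\xi)+n(\xi'),\qquad
  n(\nu\xi)\le n(\xi)+2 .
\end{equation}

These four slopes generate $\LL(s)$ over $\F$. Indeed, by
\eqref{slopes}, $U$ gives $\kappa$, then $G_1$ gives $\tp$, the quotient
of $(s+\ts)/(1-s)$ and $-(s+\ts)/s$ gives $s$, and then we obtain $\ts$;
now apply Lemma \ref{lem:rel}. As the slopes are algebraic over $\F$, an
$\F$-subspace of $\LL(s)$ that contains $1$ and is stable under
multiplication by them is the whole field. We can thus build a basis
$e_1=1,e_2,\ldots,e_r$ of $\LL(s)$, with $r\le8$, in which each $e_j$,
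$j>1$, equals $\nu e_i$ for a slope $\nu$ and some $i<j$. In
$\xi=\sum\ell_je_j$ we absorb the last term into an earlier one,
$\ell_ie_i+\ell_re_r=(\ell_i+\nu\ell_r)e_i$, and repeat this as in
Horner's rule. By \eqref{cost}, $n(\xi)\le4r+2(r-1)\le46$ for all
$\xi\in\LL(s)$. We conclude by taking $\xi=s\tp\alpha$.
\end{proof}

To see that two such shears are enough, we need one more fact.

\begin{lemma}[Splitting of $\E$]\label{lem:split}
If the interface converts, then $\E=\Delta^2\LL(s)+\LL(p)$.
\end{lemma}
\begin{proof}
If $p\in\LL$ or $s\in\LL$, one of the summands is $\E$. Otherwise the
four speeds are distinct, $\E$ has dimension four over $\LL$, and both
summands have dimension two. We must then exclude that
$\Delta^2=\beta/\alpha$ with nonzero $\alpha\in\LL(s)$ and
$\beta\in\LL(p)$. Let $\Delta_{\pm\pm}$ be the conjugates of $\Delta$
under the sign changes of $p$ and $s$. Such a factorization would imply
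$(\Delta_{++}\Delta_{--})^2=(\Delta_{+-}\Delta_{-+})^2$. From
$\Delta=(\tp\ts+\kappa^2)+ps+p\ts+s\tp$ we find
$$
  \Delta_{++}\Delta_{--}=\Sigma+2ps\kappa^2,\qquad
  \Delta_{+-}\Delta_{-+}=\Sigma-2ps\kappa^2,
$$
with $\Sigma:=(\tp\ts+\kappa^2)^2+p^2s^2-p^2\ts^2-s^2\tp^2$. Since
$\kappa\ne0$, we would have $\Sigma=0$. However
$$
  N^2\Sigma=(d^2p_1s_1-c^2)^2+p^2s^2(a^2-b^2p_1s_1)^2
  -\theta^2(p^2s_1^2+s^2p_1^2)
$$
belongs to $\F\oplus\F p_1s_1$, and its coefficient of $p_1s_1$ is
$-2(c^2d^2+a^2b^2p^2s^2)$. This is negative for large real $k$, because
$a,b,c,d$ are real polynomials and $cd\neq0$.
\end{proof}

\begin{proof}[Of Theorem \ref{th:main}.]
If the algorithm terminates, some $T_j^n$ is singular, so $B_j^n$ is not
injective on $V_{3-j}$. By Lemma \ref{lem:sing}, its polynomial symbol
annihilates, for every $k$, all P waves or all S waves of material
$3-j$. If the interface does not convert, \eqref{transfer} is the
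identity, so $B_j^n$ annihilates a nonzero vector of $V_j$ and is not
admissible. For any two materials, \eqref{transfer} is diagonal at
$k=0$, and the same argument shows that $B_j^n$ is not injective on
$V_j$ at $k=0$.

Now suppose that the interface converts. Since $\kappa\ne0$, both
$(\phi,\phi')$ and $(\psi,\psi')$ are injective on $V_1$, by
\eqref{rel}. In the first iteration we use $B_1=(\phi,\phi')$ and
$B_2=(\phi,\psi)$. The error in $\Omega_1$ satisfies
$\tp\phi+\kappa\psi=-p\phi$, so the error in $\Omega_2$ becomes a
multiple of $(1,z_0)$. By Lemma \ref{lem:split} there are
$\alpha\in\LL(s)$ and $\beta\in\LL(p)$ with
$$
  \Delta z_0=\beta-\Delta^2\alpha .
$$
The first shear of Lemma \ref{lem:shear} maps $(1,z_0)$ to
$(1,\beta/\Delta)$. If $\beta=0$, this is a pure P wave, and a solve
with $B_1=(\psi,\psi')$ gives zero. If $\beta\ne0$, the second shear,
with $-1/\beta$ in place of $\beta$, produces the pure S wave
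$(0,\beta/\Delta)$, and a solve with $B_1=(\phi,\phi')$ gives zero. We
complete the last iteration with $B_2=(\phi,\psi)$, and have used at
most $1+46+46+1$ iterations.
\end{proof}

For data that are quasi-periodic in $y$, only the frequencies
$k\in\vartheta+2\pi\mathbb{Z}$ occur. For all but finitely many
$\vartheta\in[0,2\pi)$ none of them is exceptional, and the method is
then a direct solver. In the homogeneous medium analyzed in \cite{BDG},
on the other hand, no admissible local conditions give termination.
Overlap does not change this, since it only multiplies the P and S
amplitudes by nonzero exponentials between the solves.

\subsection{Fixed conditions}

The optimal conditions of \cite{BDG} are the same at every iteration.
Local conditions can share this property, but only for a pure impedance
contrast.

\begin{theorem}[Termination with fixed local conditions]\label{th:fixed}
There exist admissible local conditions $B_1,B_2$, independent of $n$,
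for which \eqref{Schwarz} terminates if and only if
\begin{equation}\label{equalspeeds}
  C_{p,1}=C_{p,2},\qquad C_{s,1}=C_{s,2},\qquad\rho_1\ne\rho_2 .
\end{equation}
In this case two iterations suffice, with
\begin{equation}\label{explicit}
  B_1=(\phi,\ \phi'),\qquad B_2=(\psi-\ell_1\phi',\ \psi'+\ell_0\phi),
\end{equation}
where $g_0:=-c^2-b^2p^2s^2$, $g_1:=a^2+d^2+2\theta$ and
$$
  \ell_0:=\I\,\frac{ac\,g_0+bd\,g_1p^2s^2}{a^2c^2-b^2d^2p^2s^2},\qquad
  \ell_1:=\I\,\frac{bd\,g_0+ac\,g_1}{a^2c^2-b^2d^2p^2s^2}.
$$
\end{theorem}
\begin{proof}
Both \eqref{equalspeeds} and termination imply $\kappa\ne0$, and Lemma
\ref{lem:rel} gives
\begin{equation}\label{ratio}
  \frac{\Delta}{\kappa}=\I\,
  \frac{d^2p_1s_1-c^2+\theta(ps_1+sp_1)+ps(a^2-b^2p_1s_1)}{ac-bd\,p_1s_1}.
\end{equation}
For $B_1=(\phi,\phi')$, the kernel of $T_1$ is spanned by the S wave
$\vec w_S$ and its range by $\vec w_*$, where in the coordinates
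$(\phi,\phi',\psi,\psi')$
$$
  \vec w_S:=(0,0,1,-s),\qquad \vec w_*:=(1,-p,z_0,\ts z_0-\kappa).
$$
The functional $\psi'+s\psi$ vanishes on $V_2$ and takes the value
$-\Delta/\kappa$ at $\vec w_*$.

Suppose that \eqref{equalspeeds} holds. Then \eqref{ratio} becomes
$\Delta/\kappa=\I(g_0+g_1ps)/(ac-bd\,ps)=\ell_0+\ell_1ps$. On vectors
with $\phi'=-p\phi$, the sum of $s$ times the first row of $B_2$ and the
second row equals $\psi'+s\psi+(\Delta/\kappa)\phi$. This is zero at
$\vec w_*$, and equals $(\Delta/\kappa)\phi$ on $V_2$. It follows that
$B_2$ is injective on $V_2$ and that $T_2\vec w_*$ has $\phi=0$. Hence
$T_1T_2T_1=0$.

Conversely, let $T_2T_1$ be nilpotent. Then so is $T_1T_2$, and after a
reflection in $x$ that exchanges the materials we may assume that $T_1$
is singular. We claim that
\begin{equation}\label{criterion}
  \Delta/\kappa\in\F(p,s).
\end{equation}
By Lemma \ref{lem:sing} and \eqref{sym}, it suffices to prove this for
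$B_1=(\phi,\phi')$. Since $T_1$ has rank one, nilpotency means
$T_2\vec w_*=\xi\vec w_S$ for some $\xi\in\E$, so
$\vec w_*-\xi\vec w_S\in\ker B_2$. The projection of $\ker B_2$ to the
coordinates $(\phi,\phi')$ is a subspace defined over $\F$ that contains
$(1,-p)$, and thus has dimension two. So $\ker B_2$ is a graph
$(\psi,\psi')^T=L(\phi,\phi')^T$ with $L\in\F^{2\times2}$. Applying
$\psi'+s\psi$ to $\vec w_*-\xi\vec w_S$ gives
$-\Delta/\kappa=(s,1)L(1,-p)^T$, which proves \eqref{criterion}.

Assume now that $p_1\notin\{p,s\}$. By \eqref{criterion}, the quotient
\eqref{ratio} is invariant under $p_1\mapsto-p_1$. Its numerator and
denominator are affine in $p_1$, so their coefficients must be
proportional:
$$
\begin{aligned}
  0&=ac\,(d^2s_1+\theta s-b^2pss_1)+bds_1(a^2ps+\theta ps_1-c^2)\\
   &=\theta\,(c+bps_1)(ds_1+as).
\end{aligned}
$$
The last factor is nonzero at $k=0$, so $c+bps_1=0$. Since $c\ne0$, this
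forces $ps_1\in\F$, that is $C_{p,2}=C_{s,1}$. But then
$c+bps_1=-k(\mu_1+\lambda_2)/(\lambda_2+2\mu_2)\ne0$, a contradiction.
In the same way, $s_1\notin\{p,s\}$ leads to $c+bsp_1=0$ and
$C_{s,2}=C_{p,1}$, in which case
$c+bsp_1=k(\lambda_1+\mu_2)/\mu_2\ne0$. Hence $\{p_1,s_1\}=\{p,s\}$. The
speeds are therefore equal, and $\rho_1\neq\rho_2$ by \eqref{conv}.
\end{proof}

The conditions \eqref{explicit} have a simple interpretation. The second
subdomain sends only $\nabla\cdot\vec u$ and its normal derivative. The
reply from the first subdomain contains the converted wave, from which
$B_2$ recovers the exact P wave in $\Omega_2$. The next solve is then
exact.

\subsection{Three dimensions}

For two half spaces the Fourier variable is $\vec k\in\R^2$, local
conditions are $3\times6$ polynomial matrices, and we require
admissibility and termination for almost all $\vec k$. There is now also
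a horizontally polarized shear wave. The interface never converts it,
but the transmission conditions can.

\begin{theorem}[Termination for two half spaces]\label{th:3d}
In three dimensions, there exist admissible local conditions $B_j^n$ for
which \eqref{Schwarz} terminates if and only if
$(\mu_1,\rho_1)\ne(\mu_2,\rho_2)$. In this case $117$ iterations suffice,
and only finitely many values of $|\vec k|$ are exceptional.
\end{theorem}
\begin{proof}
Let $k:=|\vec k|$. The components of $\vec u$ and $\vec t$ along the
$x$-axis and along $\vec k$ obey the two-dimensional formulas. Let $h$
and $h'$ be the scalar products of the tangential parts of $\vec u$ and
$\vec t$ with $\vec k^\perp$. Then $h'=\mu_1s_1h$ on $V_1$ and
$h'=-\mu_2sh$ on $V_2$. By \eqref{pot}, the six coordinates
$\phi,\phi',k\psi,k\psi',h,h'$ are polynomial in $\vec k$, and we rename
$k\psi,k\psi'$ as $\psi,\psi'$.

Without conversion we have $s_1=s$, and the determinants of a local
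condition on $V_1$ and $V_2$ are $D_0(s)+p_1D_1(s)$ and
$D_0(-s)-pD_1(-s)$, where $D_0,D_1$ are polynomials with coefficients in
$\C(\vec k)$. As $p_1,p\notin\C(\vec k)(s)$, and $s\mapsto-s$ is an
automorphism of this field, each determinant vanishes if and only if
$D_0(s)=D_1(s)=0$. So every admissible solve is invertible.

With conversion, we take $\F:=\C(k^2)$. In \eqref{rel}, the coefficient
of $\psi$ in $\phi'$ becomes $\kappa/k$, that of $\phi$ in $\psi'$
becomes $-k\kappa$, and $\Delta$ is unchanged. Both coefficients lie in
$\F(p_1s_1)$, and $1+\kappa/k\neq0$ since $\kappa/k\in\I\R$ at $k=0$.
The proofs of Lemmas \ref{lem:shear} and \ref{lem:split} and the
construction in Theorem \ref{th:main} hold with these replacements. If we
append the row $h$ to every condition, then after at most $94$ iterations
the error has $\phi=\psi=0$.

On the subspace $\phi=0$ of $V_2$, the iterations $G_1,H_0,H_1,U$ keep
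$h$ and multiply $\psi$ by their slopes. The iteration with
$B_1=(\phi,\psi,h)$ and $B_2=(\phi,\psi+\ell h',h)$ keeps $\phi$ and $h$,
and adds $\ell(\mu_1s_1+\mu_2s)h$ to $\psi$. Since
$0\ne\mu_1s_1+\mu_2s\in\LL(s)$, Horner's rule yields
$\psi\mapsto\psi+h$ in at most $8+14$ iterations. The error is now
annihilated by $B_1=(\phi,\phi',\psi-h)$, which is injective on $V_1$
because $\kappa\neq0$.
\end{proof}

\section{Local conditions with well-posed subdomain problems}
\label{sec:wellposed}

The conditions of Section \ref{sec:termination} can have high order, and
they necessarily fail at normal incidence. We return to two dimensions
and to fixed conditions, and ask how close to termination one can get
with well-posed subdomain problems.

We now use $\vec u$ as the coordinate on $V_j$. Since $k^2\ne p_js_j$ for
real $k$, \eqref{pot} gives $\vec t=\Lambda_1\vec u$ on $V_1$ and
$\vec t=-\Lambda_2\vec u$ on $V_2$, where
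$$
  \Lambda_j=m_j\,\dg(s_j,p_j)-(-1)^j(2\mu_j-m_j)M,\qquad
  m_j:=\frac{\rho_j\omega^2}{k^2-p_js_j}.
$$
These are the transparent symbols of \cite{BDG}. For large $|k|$ we have
$m_j=m_j^0+\mathcal{O}(k^{-2})$ with
$m_j^0:=2\mu_j(\lambda_j+2\mu_j)/(\lambda_j+3\mu_j)$, and therefore
\begin{equation}\label{static}
  \Lambda_j=\Lambda_j^0+\mathcal{O}(|k|^{-1}),\qquad
  \Lambda_j^0:=m_j^0|k|-(-1)^j(2\mu_j-m_j^0)M .
\end{equation}
Here $\Lambda_j^0$ is the Dirichlet to Neumann symbol of static
elasticity. In an orthonormal basis in which $M=|k|\,\dg(1,-1)$,
$$
  \Lambda_1^0=|k|\,\dg(2\mu_1,\eta_1),\qquad
  \Lambda_2^0=|k|\,\dg(\eta_2,2\mu_2),\qquad
  \eta_j:=2\mu_j\frac{\lambda_j+\mu_j}{\lambda_j+3\mu_j}.
$$

\subsection{First order conditions}

The matrix $M$ is the symbol of the G\"unter derivative, see
\cite{DT,HW}. It is local, and yet its eigenvalues are $\pm|k|$. A
multiple of $M$ can thus be transparent for one of the two eigenvectors,
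and the two subdomains can take one eigenvector each. We choose
$B_1\vec w=\vec t+\mathcal{S}_1\vec u$ and
$B_2\vec w=-\vec t+\mathcal{S}_2\vec u$ with
\begin{equation}\label{first}
  \mathcal{S}_j:=\mathcal{S}_j^0+\I\sigma_j,\quad
  \mathcal{S}_j^0:=(-1)^j\gamma_jM,\quad
  (\gamma_1,\gamma_2):=\begin{cases}(2\mu_2,2\mu_1)&\mbox{if }\mu_1\ne\mu_2,\\
  (-\eta_2,-\eta_1)&\mbox{if }\mu_1=\mu_2,\end{cases}
\end{equation}
where $\sigma_j$ are real symmetric positive definite matrices. The
zeroth order Taylor conditions of \cite{BDG} have this form with
$\gamma_j=0$ and $\sigma_j=\rho\omega\,\dg(C_p,C_s)$. We write
$T(k):=T_2T_1$ for the iteration matrix, and $\|\cdot\|$ for the spectral
norm.

\begin{theorem}[First order conditions]\label{th:first}
Let $(\lambda_1,\mu_1)\ne(\lambda_2,\mu_2)$. With the conditions
\eqref{first}, both subdomain problems are uniquely solvable for every
$k\in\R$, and there is a constant $C$ such that
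\begin{equation}\label{decay}
  \|(\Lambda_j+\mathcal{S}_j)^{-1}\|+\|T(k)\|\le\frac{C}{1+|k|},
  \qquad k\in\R .
\end{equation}
In the static case $\omega=0$, with $\sigma_j=0$, we have $T(k)=0$ for
all $k\ne0$.
\end{theorem}
\begin{proof}
By \eqref{pot},
$\mathrm{Im}(\vec u^*\Lambda_j\vec u)=\rho_j\omega^2
(|\phi_j|^2\,\mathrm{Im}\,p_j+|\psi_j|^2\,\mathrm{Im}\,s_j)\ge0$.
So $\Lambda_j+\mathcal{S}_j$ has a positive definite imaginary part and
is invertible, and
$T_j=(\Lambda_j+\mathcal{S}_j)^{-1}(\mathcal{S}_j-\Lambda_{3-j})$ is
continuous in $k$. The same formula with $\Lambda_j^0$ and
$\mathcal{S}_j^0$ gives
\begin{equation}\label{T0}
  T_1^0=\dg\Big(\frac{\gamma_1+\eta_2}{\gamma_1-2\mu_1},\
                \frac{\gamma_1-2\mu_2}{\gamma_1+\eta_1}\Big),\qquad
  T_2^0=\dg\Big(\frac{\gamma_2-2\mu_1}{\gamma_2+\eta_2},\
                \frac{\gamma_2+\eta_1}{\gamma_2-2\mu_2}\Big).
\end{equation}
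If $\mu_1=\mu_2$, then $\eta_1\ne\eta_2$, because $\eta_j$ is strictly
increasing in $\lambda_j$. In both cases of \eqref{first} the
denominators are thus nonzero, which means that
$\Lambda_j^0+\mathcal{S}_j^0$ is invertible for $k\neq0$, and we have
$T_2^0T_1^0=0$. This is the static result. Together with \eqref{static}
and continuity it gives \eqref{decay}.
\end{proof}

For $\gamma_j=0$, \eqref{T0} gives $T_2^0T_1^0=I$. The first order term
therefore moves the high frequency limit of the convergence factor from
one to zero.

One of the two principal symbols $\Lambda_j^0+\mathcal{S}_j^0$ is
indefinite, which may be inconvenient for a Galerkin discretization. If
$\mu_1>\mu_2$, say, this can be avoided by keeping $\mathcal{S}_1^0$ and
taking $\mathcal{S}_2^0=\I kg\,\dg(1,-1)$ in Cartesian coordinates, with
$g:=2\sqrt{\mu_1\mu_2}$. This matrix is skew-Hermitian, so both principal
symbols have a positive definite Hermitian part. It exchanges the
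eigenvectors of $M$, and the $(1,1)$ entry of $T_2^0$ becomes
$(g^2-4\mu_1\mu_2)/(g^2+2\mu_2\eta_2)=0$. Hence $(T_2^0T_1^0)^2=0$.

\subsection{Arbitrarily small convergence factors}

We say that $k\in\R$ carries an \emph{interface wave} if
$\det(\Lambda_1+\Lambda_2)=0$ at $k$, as happens for a Stoneley wave.
There are at most finitely many such $k$, because this determinant is an
element of $\E$ that does not vanish at $k=0$. At such a frequency
$V_1\cap V_2\neq\{0\}$, the transmission problem itself is singular, and
every Schwarz method has the eigenvalue one.

We also need the Shapiro--Lopatinskii condition, in the following form.
In the variables $(\vec u,\vec t/k)$, the planes $V_j$ have limits
$V_j^\pm$ as $k\to\pm\infty$, by \eqref{static}. The kernel of a local
condition $B_j$ depends rationally on $k$, so it has the same limit $K_j$
in both directions. We call $B_j$ \emph{elliptic} if
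$K_j\cap V_j^\pm=\{0\}$ for both signs. The proof of Theorem
\ref{th:first} shows that the conditions \eqref{first} are elliptic.

\begin{theorem}[Uniform convergence without overlap]\label{th:eps}
Let $\mathcal{K}\subset\R$ be a closed set that carries no interface
wave.
\begin{enumerate}
\item If $(\lambda_1,\mu_1)\ne(\lambda_2,\mu_2)$, then for every
  $\varepsilon\in(0,\frac12)$ there are fixed elliptic local conditions
  of order $\mathcal{O}(\log^2\varepsilon)$ such that, for all
  $k\in\mathcal{K}$, both subdomain problems are uniquely solvable and
  $\|T(k)\|\le\varepsilon$. The implied constant depends on the
  materials, $\omega$ and $\mathcal{K}$.
\item If $(\lambda_1,\mu_1)=(\lambda_2,\mu_2)$, then for all fixed
  elliptic local conditions the spectral radius $r(k)$ of $T(k)$
  satisfies $\limsup_{|k|\to\infty}r(k)\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part it suffices to obtain the bound
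$\mathcal{O}(\varepsilon)$ for small $\varepsilon$. We keep $B_2$ from
\eqref{first} and modify $B_1$. The matrices
$$
  W_1:=(\mathcal{S}_1-\Lambda_2)(\Lambda_1+\Lambda_2)^{-1},\qquad
  W_0:=W_1\Lambda_1/(k+\I)
$$
are bounded on $\mathcal{K}$, by \eqref{static}. Let
$\zeta:=1/(1+\varepsilon^2k^2)$ and consider
\begin{equation}\label{modified}
  B_1\vec w:=(I+\zeta W_1)\vec t+(\mathcal{S}_1-(k+\I)\zeta W_0)\vec u .
\end{equation}
This condition acts as $\Lambda_1+\mathcal{S}_1$ on $V_1$ and as
$(1-\zeta)(\mathcal{S}_1-\Lambda_2)$ on $V_2$. It therefore multiplies
the iteration matrix of Theorem \ref{th:first} by
$1-\zeta\le\varepsilon|k|$, and the product is $\mathcal{O}(\varepsilon)$
by \eqref{decay}. It remains to make $W_0$ and $W_1$ rational.

We use the root-exponential approximation of square roots, which goes
back to Newman \cite{Newman}. For $t\in[-1,1]$ and our branch,
$$
  \sqrt t=\frac{2e^{\I\pi/4}}{\pi}\int_\R\frac{te^\xi}{t+\I e^{2\xi}}\,d\xi .
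$$
The integrand is analytic and $\mathcal{O}(e^{-|\mathrm{Re}\,\xi|})$ in
$|\mathrm{Im}\,\xi|\le\pi/8$, uniformly in $t$. For such an integrand the
trapezoidal rule with step $\tau\le1$ has error
$\mathcal{O}(e^{-\pi^2/(4\tau)})$ \cite[Theorem 5.1]{TW}. With
$\tau=n^{-1/2}$ and $2n+1$ nodes we get a rational function of $t$, of
degree $2n+1$, with error $\mathcal{O}(e^{-\sqrt n})$. By scaling, the
four roots $p_j,s_j$ can be approximated on $|k|\le\varepsilon^{-2}$, to
within any fixed power of $\varepsilon$, by rational functions of degree
$\mathcal{O}(\log^2\varepsilon)$.

Each entry $W$ of $W_0$ or $W_1$ is a quotient of polynomials in $k$ and
the roots. The denominator can be chosen bounded away from zero on
$\mathcal{K}$, since $k+\I$, $k^2-p_js_j$ and $\det(\Lambda_1+\Lambda_2)$
are. Inserting the approximate roots, we obtain a rational function $f$
of degree $\mathcal{O}(\log^2\varepsilon)$ with $|f-W|\le\varepsilon$ for
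$k\in\mathcal{K}$, $|k|\le\varepsilon^{-2}$. The function
$\widetilde W:=f/(1+\varepsilon|f|^2)$ is rational in the real variable
$k$, is bounded by $\varepsilon^{-1/2}$ on $\R$, and differs from $W$ by
$\mathcal{O}(\varepsilon)$ on the same set. Since
$\zeta\le\varepsilon^2$ for $|k|\ge\varepsilon^{-2}$, we have
$\zeta(\widetilde W-W)=\mathcal{O}(\varepsilon)$ on all of $\mathcal{K}$.

Replacing every $W$ by $\widetilde W$ changes the action of
\eqref{modified} on $V_1$ and $V_2$ by
$\mathcal{O}(\varepsilon(1+|k|))$. By \eqref{decay}, the subdomain
problem remains uniquely solvable on $\mathcal{K}$ and $T_1$ changes by
$\mathcal{O}(\varepsilon)$. So does $T$, since $T_2$ is bounded. The new
condition is elliptic because $\zeta\widetilde W\to0$ at infinity, and it
has no real poles. Clearing its denominators proves the first part.

For equal Lam\'e parameters, \eqref{static} shows that
$V_2^\pm=V_1^\mp$. By ellipticity, $T_j(k)$ converges as $k\to\pm\infty$
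to the projection $T_j^\pm:V_{3-j}^\pm\to V_j^\pm$ along $K_j$. The maps
$T_j^+$ and $T_j^-$ go between the same two planes in opposite
directions, along the same $K_j$, so they are inverse to each other.
Hence $T_2^-T_1^-=(T_1^+T_2^+)^{-1}$, and one of the two limits of $T(k)$
has an eigenvalue of modulus at least one.
\end{proof}

If the materials support no interface wave, we can take
$\mathcal{K}=\R$ in the first part. Each iteration then reduces the
error of the interface displacement by the factor $\varepsilon$ in every
Sobolev norm.

\section{The transmission problem for a smooth inclusion}
\label{sec:curved}

The conditions \eqref{first} make sense on curved interfaces, such as the
circle in the last experiment of \cite{BDG}. Let $\Omega\subset\R^2$ be a
smooth bounded domain, let $\Omega_1$ be the interior of a smooth simple
closed curve $\Gamma$ with $\overline\Omega_1\subset\Omega$, and let
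$\Omega_2:=\Omega\setminus\overline\Omega_1$. We denote by
$\mathcal{T}_j$ the traction for the outer normal of $\Omega_j$, and
impose $\mathcal{T}_2\vec u+\I\sigma_0\vec u=0$ on $\partial\Omega$. The
real symmetric positive definite matrices $\sigma_0,\sigma_1,\sigma_2$
may vary smoothly. In \eqref{first} we let
$M\vec u:=\partial_\tau(-v,u)$, with $\partial_\tau$ the counterclockwise
arclength derivative. This operator is formally self-adjoint.

For $\vec g\in H^{-1/2}(\Gamma)^2$, let $\vec u_j$ solve the homogeneous
Navier equations in $\Omega_j$ with
$(\mathcal{T}_j+\mathcal{S}_j)\vec u_j=\vec g$ on $\Gamma$. The datum
passed to the other subdomain is
$$
  R_j\vec g:=(-\mathcal{T}_j+\mathcal{S}_{3-j})\vec u_j
  =-\vec g+(\mathcal{S}_1+\mathcal{S}_2)\vec u_j|_\Gamma ,
$$
and the Schwarz method is the fixed point iteration for an equation
$(I-R_2R_1)\vec g=\vec b$.

\begin{theorem}[Compact iteration operator]\label{th:curved}
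Let $(\lambda_1,\mu_1)\ne(\lambda_2,\mu_2)$ and $\omega>0$. With the
conditions \eqref{first}, both subdomain problems are well posed in
$H^1(\Omega_j)^2$, the operator $R_2R_1$ is compact on
$H^{-1/2}(\Gamma)^2$, and $I-R_2R_1$ is invertible. The residuals
$\vec r_n$ of GMRES in this space satisfy $\|\vec r_n\|^{1/n}\to0$.
\end{theorem}
\begin{proof}
By Korn's inequality, the elastic energy form plus the $L^2$ product is a
scalar product $a_j$ on $H^1(\Omega_j)^2$. This space is the
$a_j$-orthogonal sum of the functions that vanish on $\Gamma$ and a
complement, which the trace identifies with $H^{1/2}(\Gamma)^2$. On the
complement, $a_j$ is given by the Dirichlet to Neumann operator
$\mathcal{D}_j$ of $-\Delta_j^e+1$. We use the classical fact that
$\mathcal{D}_j$ is a pseudodifferential operator of order one whose
principal symbol is that of the static half plane problem, see
\cite[Chapter 20]{Hormander} for the general theory and
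\cite[Section 3.3]{DT} for the Navier equations. This symbol is
$\Lambda_j^0$, also in Cartesian components, because $M$ commutes with
rotations.

Up to compact terms, the sesquilinear form of the subdomain problem is
$a_j+\langle\mathcal{S}_j^0\cdot,\cdot\rangle_\Gamma$. This form is block
diagonal, with the blocks $I$ and $A_j:=\mathcal{D}_j+\mathcal{S}_j^0$.
The operator $A_j$ is formally self-adjoint, and elliptic by the proof of
Theorem \ref{th:first}. So the problem is Fredholm of index zero. If
$\vec g=0$, the imaginary part of the energy identity gives $\vec u_j=0$
on $\Gamma$. Then $\mathcal{T}_j\vec u_j=0$ on $\Gamma$ as well, and
$\vec u_j=0$ by Holmgren's theorem. This proves well-posedness.

Testing with the complement shows that $A_j(\vec u_j|_\Gamma)-\vec g$
depends compactly on $\vec g$. Applying a parametrix of $A_j$, we see
that $R_j$ is, up to a compact operator, pseudodifferential of order zero
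with principal symbol
$(\mathcal{S}_{3-j}^0-\Lambda_j^0)(\Lambda_j^0+\mathcal{S}_j^0)^{-1}$.
All these matrices commute, so the product of the two symbols is
$T_2^0T_1^0=0$. Hence $R_2R_1$ is compact.

If $\vec g=R_2R_1\vec g$, the corresponding $\vec u_1$ and $\vec u_2$
satisfy both transmission conditions. Adding them gives
$(\mathcal{S}_1+\mathcal{S}_2)(\vec u_1-\vec u_2)=0$ on $\Gamma$. The
imaginary part of $\mathcal{S}_1+\mathcal{S}_2$ is positive definite, so
the displacements agree on $\Gamma$, and then so do the tractions. The
energy identity in $\Omega$ now shows that $\vec u_2$ has zero Cauchy
data on $\partial\Omega$. By Holmgren's theorem $\vec u_2=0$, then
$\vec u_1=0$, and $\vec g=0$. So $I-R_2R_1$ is invertible. For an
invertible compact perturbation of the identity on a Hilbert space, the
GMRES residuals satisfy $\|\vec r_n\|^{1/n}\to0$, see \cite{Moret}.
\end{proof}

With the zeroth order Taylor conditions, the same computation shows that
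$I-R_2R_1$ is itself compact. The first order term in \eqref{first} thus
changes the interface equation from one of the first kind to one of the
second kind.

\section{Conclusions}

For time-harmonic elastic waves on two half planes or half spaces,
termination of a Schwarz method at generic Fourier frequencies requires
non-local conditions exactly when the interface does not convert P into S
waves. In the plane, fixed local conditions suffice exactly for a pure
impedance contrast. These results say what local conditions can achieve,
and we do not propose the terminating methods as practical solvers, since
they are singular at normal incidence. When the Lam\'e parameters jump,
well-posed local conditions in the plane give arbitrarily small uniform
convergence factors away from interface waves, and one tangential
derivative gives superlinear GMRES convergence for a smooth inclusion. We
have not performed numerical experiments, and our constants are not
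uniform in $\omega$ or as the contrast tends to zero. The discretization
of the conditions \eqref{first}, their behavior at corners and cross
points, and the least number of iterations in Theorem \ref{th:main}
remain open.

\end{document}
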